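# Limits of model selection and estimation in the matrix normal graphical model with mislabeled samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix normal graphical model learns a graph on $q$ tissues from the expression of $p$ genes in $n$ subjects. It presumes that the samples filed under one subject come from that subject. We determine how far this can be relaxed when unknown permutations, independent of the data, mislabel up to $k$ samples in each tissue. Suppose that both covariance factors have eigenvalues bounded above and below, that the tissue graph has degree at most a fixed $d<q$, and that $p\ge2d$, $n\ge C(\log q)^{4d+1}$ and $k\le cn$. We prove that the smallest edge strength at which the graph can be recovered is of order

$$\sqrt{\frac{\log q}{np}}\ \max_{1\le m\le d}\Big(\frac{k^2}{np^{m-1}\log q}\Big)^{\frac{m-1}{4m-2}},$$

and we find the minimax spectral norm rate for the tissue precision matrix. For fixed $p$ and $q$ and a small fixed fraction of mislabeled samples, the estimation rate is $n^{-1/4}$ and the selection threshold is $n^{-d/(4d-2)}$, so the degree enters the exponent. The lower bounds hold even if the genes are known to be independent. They are attained by a moment estimator whose computational cost we do not address.

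*AMS subject classifications:* 62H22, 62C20

*Keywords:* Broken sample; Gaussian graphical model; Matrix normal distribution; Minimax lower bound; Sample mix-up; Sparsistency

## 1. Introduction

The matrix normal graphical model (MNGM) describes a $p\times q$ data matrix by two precision matrices, $\mathbf A$ for the rows and $\mathbf B$ for the columns. Yin and Li [23] applied it to $p$ genes measured in $q$ tissues of $n$ mice. They proved root-$n$ limit theorems for $l_1$ penalized likelihood in fixed dimensions, and rates of convergence and sparsistency in growing dimensions. Later work improved these rates and showed that the genes act as replicates for the tissues, so that the entries of $\mathbf B$ can be learned on the scale $(np)^{-1/2}$ up to logarithms [5,16,18,20,21,24]. Franks et al. [10] obtained nearly minimax results without sparsity.

All of these results assume that the columns of each data matrix belong to one subject. The tissue graph rests on this assumption, since its edges describe dependence between samples that are processed separately. The assumption does fail in practice: Broman et al. [3] found sample mix-ups in a mouse study with expression data from six tissues. Mix-ups shrink different covariances by different unknown factors, which can create or erase conditional dependence.

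Lost labels have been studied as the broken sample problem [1,8]. Recent work gives thresholds for detecting dependence between two shuffled databases [9,13] and for realigning two or more databases [7,22]. Realigning two tissues requires a squared correlation of order at least $(\log n)/p$, far above the strength at which an edge becomes detectable. One could also regard mix-ups as cellwise contamination, but the guarantees for that model contain a term proportional to the contaminated fraction, which does not vanish with $n$ [17]. To our knowledge, neither the selection threshold nor the estimation rate under mix-ups has been determined.

In this paper we determine both up to constants, for well-conditioned models of bounded degree $d$. The upper bounds require $p\ge2d$, a sample size polylogarithmic in $q$, and a sufficiently small fraction $k/n$ of mislabeled samples. In this range, the estimation rate for correct labels survives if and only if $k=O(\sqrt{n\log q})$. For $d\ge2$, the selection threshold survives if and only if $k=O(\sqrt{np\log q})$. Beyond that point the threshold is governed by cycles of weakly correlated tissues, whose least favorable length depends on $n$, $p$ and $k$.

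Rates such as $n^{-1/4}$, and their derivation by matching moments, are familiar from finite mixtures [4,11,12]. Our main contribution is the selection threshold. It needs a new construction for the lower bound and a stability inequality for conditional covariances for the upper bound.

Section 2 introduces the model and Section 3 the estimator. Section 4 states the theorems, first for fixed and then for growing dimensions. Section 5 presents the example behind the main lower bound, and Section 6 discusses the limitations. All proofs are in the Appendix.

## 2. Matrix normal graphical model for multi-tissue data with mislabeled samples

Let $\mathbf Y_1,\dots,\mathbf Y_n$ be independent with distribution $MN_{p,q}(0;\mathbf U,\mathbf V)$. Thus the columns $\mathbf y_{i1},\dots,\mathbf y_{iq}$ of $\mathbf Y_i$ are jointly normal, with $\operatorname{cov}(\mathbf y_{ij},\mathbf y_{il})=v_{jl}\mathbf U$. We fix the scale by $\operatorname{tr}\mathbf U=p$. The tissue graph $E(\mathbf B)$ consists of the pairs $j\ne l$ with $b_{jl}\ne0$, where $\mathbf B=\mathbf V^{-1}$.

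We observe matrices $\mathbf X_1,\dots,\mathbf X_n$ with columns

$$\mathbf x_{ij}=\mathbf y_{\pi_j(i),j},\tag{1}$$

where $\pi=(\pi_1,\dots,\pi_q)$ consists of unknown nonrandom permutations of $\{1,\dots,n\}$. We write $\pi\in\Pi_k$ if every $\pi_j$ moves at most $k$ points, and put

$$\varepsilon=k/n,\qquad\delta=\sqrt{(\log q)/n}.$$

Each label $i$ defines a partition $\mathcal P_i$ of the tissues, in which $j$ and $l$ share a block when $\pi_j(i)=\pi_l(i)$. The partition with one block is called trivial. Let $\mathbf V\circ\mathcal P$ be $\mathbf V$ with the entries between different blocks of $\mathcal P$ set to zero. For a set $T$ of tissues, let $w_T$ be the fraction of labels $i$ for which $T$ lies in one block of $\mathcal P_i$.

**Proposition 2.1.** *Under (1), $\mathbf X_i\sim MN(0;\mathbf U,\mathbf V\circ\mathcal P_i)$. If $\pi\in\Pi_k$, then $w_T\ge1-|T|\varepsilon$. For every $T$, the labels can be divided into at most $|T|^2$ classes such that the matrices $(\mathbf x_{ij})_{j\in T}$ are independent within each class.*

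Fix an integer $d\ge1$ and a number $\beta>1$. For $\kappa\ge0$, let $\Theta(\kappa)$ be the set of pairs $(\mathbf U,\mathbf V)$ satisfying the following conditions.

(A) The eigenvalues of $\mathbf U$ and $\mathbf V$ lie in $[1/\beta,\beta]$, and $\operatorname{tr}\mathbf U=p$.

(B) The graph $E(\mathbf B)$ has maximum degree at most $d$, and $|b_{jl}|\ge\kappa$ on each edge.

The gene precision matrix $\mathbf A=\mathbf U^{-1}$ need not be sparse. Throughout, constants depend only on $d$ and $\beta$, including those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$.

## 3. Moment estimation of the tissue precision matrix

For a pair $e=\{j,l\}$, with $j=l$ allowed, put

$$\mu_e=\sqrt p\,v_{jl},\qquad S_{e,i}=p^{-1/2}\mathbf x_{ij}^T\mathbf x_{il}.$$

For a list $G$ of between $1$ and $2d$ pairs, with repetition allowed, put

$$M_G=\frac1n\sum_{i=1}^n\prod_{e\in G}S_{e,i},\qquad \omega_G=\prod_{e\in G}(1+|\mu_e|),\qquad \omega_G^\circ=\frac{\omega_G}{\min_{e\in G}(1+|\mu_e|)}.$$

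The mean of $M_G$ depends on $\mathbf U$ through $\tau_a=\operatorname{tr}\mathbf U^a$. We control these traces by cycle statistics, as in [15]. For $2\le a\le2d$, form $\lfloor n/a\rfloor$ disjoint groups $(i_1,\dots,i_a)$ of labels. Let $R_a$ be the average over the groups of

$$p^{-a/2}(\mathbf x_{i_11}^T\mathbf x_{i_21})(\mathbf x_{i_21}^T\mathbf x_{i_31})\cdots(\mathbf x_{i_a1}^T\mathbf x_{i_11}).$$

The samples of one tissue are independent for every $\pi$, so $ER_a=v_{11}^ap^{-a/2}\tau_a$.

Primes denote quantities computed from a candidate $(\mathbf U',\mathbf V',\pi')$. We say that the candidate *fits* if

$$|M_G-E'M_G|\le C_0\delta\,{\omega_G^\circ}'\quad\text{and}\quad|R_a-E'R_a|\le C_0\delta\qquad\text{for all }G\text{ and }a,\tag{2}$$

where $C_0$ is the constant of Lemma 4.1. The estimator is defined as follows.

1. Compute the statistics $M_G$ and $R_a$.
2. Find the smallest $k'$ for which some candidate in $\Theta(\kappa)\times\Pi_{k'}$ fits.
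3. Return $\hat{\mathbf B}=(\mathbf V')^{-1}$ for such a candidate, or $\hat{\mathbf B}=\mathbf I$ if there is none.

The candidate sets are compact, so the choice can be made measurably. The procedure uses $d$, $\beta$ and $\kappa$, but not $k$.

## 4. Minimax theorems

Let $\|\cdot\|$ denote the spectral norm. We measure the difficulty of the two problems by

$$\psi^*=\inf\Big\{x:\ \sup_{\Theta(0)\times\Pi_k}\Pr(\|\tilde{\mathbf B}-\mathbf B\|>x)\le0.1\text{ for some estimator }\tilde{\mathbf B}\Big\},$$

$$\kappa^*=\inf\Big\{\kappa:\ \sup_{\Theta(\kappa)\times\Pi_k}\Pr(\tilde E\ne E(\mathbf B))\le0.1\text{ for some estimator }\tilde E\Big\}.$$

The lower bounds use the first of the following conditions, and the upper bounds use both.

(C) $q\ge d+1$, $n\ge\log q$ and $0\le k\le n$.

(D) $p\ge2d$, $n\ge C(\log q)^{4d+1}$ and $k\le cn$, for a sufficiently large constant $C$ and a sufficiently small constant $c>0$.

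### 4.1. Rates when $p$ and $q$ are fixed

**Theorem 1.** *Fix $p\ge2d$, $q\ge d+1$ and $0<\varepsilon_0\le c$, and let $k=\lfloor\varepsilon_0n\rfloor$. As $n\to\infty$, $\psi^*$ is of exact order $n^{-1/4}$ and $\kappa^*$ is of exact order $n^{-d/(4d-2)}$. Here the constants may also depend on $p$, $q$ and $\varepsilon_0$.*

For $d=1,2,3,4$, the selection thresholds are $n^{-1/2}$, $n^{-1/3}$, $n^{-3/10}$ and $n^{-2/7}$. With correct labels they are all $n^{-1/2}$. The theorem also shows that no estimator retains the root-$n$ accuracy of [23] uniformly once a fixed fraction of the samples, however small, may be mislabeled.

### 4.2. Rates when $p$ and $q$ may diverge

The following lemma is the only probabilistic input to the upper bounds.

**Lemma 4.1.** *There is a constant $C_0$ such that, under (A), (C) and (D), the true parameter satisfies (2) with probability at least $1-q^{-4}$.*

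**Theorem 2** (*Rate of convergence*)**.** *Let*

$$\psi=\sqrt{\frac{\log q}{np}}\,\Big\{1+\Big(\frac{k^2}{n\log q}\Big)^{1/4}\Big\}.$$

*Under (C), $\psi^*\gtrsim\psi$, even if $\mathbf U=\mathbf I$ is known. Under (C) and (D), the estimator with $\kappa=0$ satisfies $\|\hat{\mathbf B}-\mathbf B\|\lesssim\psi$ with probability at least $1-q^{-4}$, uniformly over $\Theta(0)\times\Pi_k$. Both statements also hold for the element-wise $l_\infty$ norm and the matrix $l_\infty$ norm.*

For model selection, put $\kappa_1=\delta/\sqrt p$ and, for $m\ge2$,

$$\kappa_m=\kappa_1\Big(\frac{k^2}{np^{m-1}\log q}\Big)^{\frac{m-1}{4m-2}}=(\varepsilon p^{-m/2})^{\frac{m-1}{2m-1}}\,\kappa_1^{\frac m{2m-1}}.\tag{3}$$

Let $\bar\kappa=\max_{1\le m\le d}\kappa_m$.

**Theorem 3** (*Selection threshold*)**.** *Under (C), $\kappa^*\gtrsim\bar\kappa$, even if $\mathbf U=\mathbf I$ is known. Under (C) and (D), there is a constant $C_1$ such that, if $\kappa\ge C_1\bar\kappa$, then $E(\hat{\mathbf B})=E(\mathbf B)$ with probability at least $1-q^{-4}$, uniformly over $\Theta(\kappa)\times\Pi_k$. Hence $\kappa^*\asymp\bar\kappa$ under (C) and (D).*

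The genes play different roles in the two theorems. Suppose that (C) and (D) hold, $d\ge2$ and $k\asymp n$. Estimation then loses a factor $(n/\log q)^{1/4}$ relative to correctly labeled data, however many genes are measured. Selection loses nothing in order when $p\log q\gtrsim n$, so one can recover edges much weaker than the minimax estimation error. When $n/(p\log q)\to\infty$, selection loses an unbounded factor as well. This is the case under the sample size conditions of [23, Theorem 3] when $q\to\infty$.

## 5. A least favorable example

A *design* on at most $d+1$ tissues is a pair $(\mathbf V,W)$. Here $\mathbf V$ is a covariance matrix with unit diagonal, and $W$ is a distribution on partitions that gives total mass at most $\varepsilon/8$ to the nontrivial ones. The density $f$ of the design is the density of

$$\sum_{\mathcal P}W(\mathcal P)\,MN(0;\mathbf I_p,\mathbf V\circ\mathcal P)$$

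with respect to the standard normal law.

Let $2\le m\le d$, $\theta>0$ and $k\ge1$. We construct two designs, indexed by $h=0,1$, on the tissues $0,1,\dots,m$. The matrix $\mathbf V_h$ has entry $\theta$ on each pair $\{j-1,j\}$, entry $\phi_h$ on the closing pair $\{0,m\}$, and no other nonzero off-diagonal entries. Let $\mathbf V_S$ be the common submatrix on $S=\{1,\dots,m-1\}$, and set

$$u=\frac{\varepsilon}{2^{m+3}},\qquad\eta=\frac u{2m},\qquad\phi_0=\frac{(-\theta)^m}{\det\mathbf V_S},\qquad\phi_1=(1+\eta)\phi_0.$$

To generate a partition, first draw a set $D$ of edges of the path $0,1,\dots,m$ with probability $u_D$, where

$$u_D=u\ \text{ if }|D|\ge2,\qquad u_D=0\ \text{ if }|D|=1,\qquad u_\emptyset=1-(2^m-m-1)u.$$

Cutting the path at $D$ divides it into intervals, which form the blocks. If $|D|\ge2$, merge the first and last intervals with probability

$$x_D^0=\frac12\qquad\text{or}\qquad x_D^1=\frac1{1+\eta}\Big\{\frac12+(-1)^{|D|}(1-|D|)\frac{u_\emptyset\eta}{u}\Big\},\tag{4}$$

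according as $h=0$ or $h=1$. Both numbers lie in $[0,1]$. Merging retains the closing covariance and restores none of the cut edges.

**Proposition 5.1.** *Suppose that $\sqrt p\,\theta$ is at most a sufficiently small constant.*

*(a) The graph of $\mathbf V_1^{-1}$ is complete, and the graph of $\mathbf V_0^{-1}$ lacks only the edge $\{0,m\}$. In both, every edge has strength $\gtrsim\varepsilon\theta^m$.*

*(b) The two densities satisfy $\chi^2(f_1\|f_0)\lesssim\varepsilon^2p^m\theta^{4m-2}$.*

With correct labels the divergence would be of order $\varepsilon^2p\theta^{2m}$. The alternating signs in (4) reduce it by the factor $(p\theta^2)^{m-1}$. To first order in the closing covariance, the extra edge shows only in moments that link all $m+1$ tissues. Equating the bound in (b) with $\delta^2$ gives $\varepsilon\theta^m=\kappa_m$.

## 6. Discussion

Under (A)–(D), Theorems 2 and 3 determine how many mislabeled samples the MNGM tolerates and what is lost beyond that number. The lower bounds apply to every method, including penalized likelihood preceded by any procedure that corrects the labels from the expression data.

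The constants depend on $d$, and we make no claim for growing degree. We have not proved matching upper bounds for $p<2d$ or for a large fraction of mislabeled samples. Theorem 2 implies $\|\hat{\mathbf B}-\mathbf B\|_F^2\lesssim q\psi^2$, but we do not claim that this is sharp when $q$ diverges. As in [23], the mean is taken to be zero. Finally, the estimator serves to show that the lower bounds are attained, and a practical algorithm with the same guarantees remains to be developed.

## Appendix

**Proof of Proposition 2.1.** Columns from the same subject have covariance $v_{jl}\mathbf U$, and columns from different subjects are independent. This gives the distribution of $\mathbf X_i$. At most $|T|k$ labels are moved by some $\pi_j$ with $j\in T$, which gives the bound on $w_T$.

Join labels $i\ne i'$ if $\pi_j(i)=\pi_l(i')$ for some $j,l\in T$. This graph has degree at most $|T|(|T|-1)$, so it has a proper coloring with $|T|^2$ colors. Labels of one color involve disjoint sets of subjects. □

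**Proof of Lemma 4.1.** Write $\|\cdot\|_r$ for the $L^r$ norm. Each $S_{e,i}$ is a Gaussian quadratic form with mean $\mu_e$ or $0$ and variance $O(\tau_2/p)=O(1)$. Hence $\|S_{e,i}-ES_{e,i}\|_r\lesssim r$ for $r\ge2$.

Expand $\prod_{e\in G}S_{e,i}$ around the means of its factors. Every nonconstant term contains a centered factor. By Hölder's inequality, the centered product $\xi_i$ therefore satisfies $\|\xi_i\|_r\lesssim r^{2d}\omega_G^\circ$.

Rosenthal's inequality, in the form of [19], states that independent centered variables satisfy

$$\Big\|\sum_i\xi_i\Big\|_r\lesssim\Big(r\sum_iE\xi_i^2\Big)^{1/2}+r\big\|\max_i|\xi_i|\big\|_r,\qquad r\ge2.$$

Apply it within each class of Proposition 2.1, and bound the maximum by its moment of order $r+\log n$. This gives

$$\|M_G-EM_G\|_r\lesssim\omega_G^\circ\big\{\sqrt{r/n}+r(r+\log n)^{2d}/n\big\}.$$

The same bound, without $\omega_G^\circ$, holds for $R_a$, whose factors also have $L^r$ norm $O(r)$.

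Take $r$ to be a large constant multiple of $\log q$. Since $n\ge(\log q)^{4d+1}$, the expression in braces is $O(\delta)$. Markov's inequality and a union bound over the $O(q^{4d})$ statistics complete the proof. □

The proof of Theorem 2 uses four lemmas. The first extracts what the fitted moments determine. For a collection $H$ of pairs, write $\mu^H=\prod_{e\in H}\mu_e$ and $v^H=\prod_{e\in H}v_e$.

**Lemma A.1.** *Assume (C) and (D), and suppose that two parameters in $\Theta(0)\times\Pi_k$ fit the same data. Then $|v_{jj}-v'_{jj}|\lesssim\kappa_1$ for every $j$. For every pair $e$ of distinct tissues,*

$$|\mu_e-\mu_e'|\lesssim\delta+\min\{\varepsilon|\mu_e|,\ \delta/|\mu_e|\}.\tag{A.1}$$

*For every connected graph $H$ with at most $2d$ edges and vertex set $T$,*

$$|w_T\mu^H-w_T'\mu'^H|\lesssim\delta\,\omega_H.\tag{A.2}$$

**Proof.** Lists of length one give the diagonal bound and $|w_e\mu_e-w_e'\mu_e'|\lesssim\delta$. Since $w_e,w'_e\in[1-2\varepsilon,1]$, we obtain $|\mu_e-\mu_e'|\lesssim\delta+\varepsilon|\mu_e|$. In particular $1+|\mu_e|\asymp1+|\mu_e'|$, so the tolerances in (2) are comparable for the two parameters. The statistics $R_a$ and the diagonal bound give

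$$|\tau_a-\tau_a'|\lesssim\delta p^{a/2},\qquad2\le a\le2d.\tag{A.3}$$

For $e=\{j,l\}$, Wick's formula gives

$$EM_{(e,e)}=w_e\mu_e^2(1+\tau_2/p^2)+v_{jj}v_{ll}\tau_2/p.$$

By (2), (A.3) and $\mu_e^2\lesssim p$, it follows that $|w_e\mu_e^2-w_e'\mu_e'^2|\lesssim\delta(1+|\mu_e|)$. The identity

$$w_e\mu_e(\mu_e-\mu_e')=(w_e\mu_e^2-w_e'\mu_e'^2)+\mu_e'(w_e'\mu_e'-w_e\mu_e)$$

now gives $|\mu_e-\mu_e'|\lesssim\delta+\delta/|\mu_e|$. This proves (A.1).

For (A.2), we invert Wick's formula in the manner of the Weingarten calculus [6]. Let $H$ have $s$ edges, and list their $2s$ endpoints with multiplicity. Each perfect matching $\sigma$ of these $2s$ positions defines a list of pairs, and hence $M_\sigma$ and $\omega_\sigma$. Put

$$z_\sigma=\frac{p^{s/2}}n\sum_i\prod_{e\in\sigma}(\mathbf V\circ\mathcal P_i)_e.$$

Then $|z_\sigma|\le\omega_\sigma$. For the matching that represents $H$, connectedness gives $z_\sigma=w_T\mu^H$. Wick's formula reads

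$$EM_\sigma=\sum_\rho\Gamma_{\sigma\rho}z_\rho,\qquad\Gamma_{\sigma\rho}=\prod\frac{\tau_a}{p^a},$$

with one factor for each alternating cycle of length $2a$ in $\sigma\cup\rho$. Cycles with $a=1$ contribute $1$, so $\Gamma$ has unit diagonal.

Let $\Delta=\Delta(\sigma,\rho)=|\sigma\setminus\rho|$. This is a metric on matchings, and it equals the sum of $a$ over the cycles with $a\ge2$. For those cycles $\tau_a\lesssim p^{a/2}$. Together with (A.3) and $|\mu_e|\lesssim\sqrt p$, this gives

$$|\Gamma_{\sigma\rho}|\lesssim p^{-\Delta/2},\qquad|\Gamma_{\sigma\rho}-\Gamma'_{\sigma\rho}|\lesssim\delta p^{-\Delta/2},\qquad\omega_\rho/\omega_\sigma\lesssim p^{\Delta/2}.\tag{A.4}$$

We claim that also $|(\Gamma^{-1})_{\sigma\rho}|\lesssim p^{-\Delta/2}$. Distinct matchings are at distance at least $2$. By the triangle inequality, the entries of $(\Gamma-\mathbf I)^r$ are therefore at most $K^rp^{-\max(r,\Delta/2)}$ for a constant $K$. If $p\ge2K$, the Neumann series proves the claim.

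If $2d\le p<2K$, note that $p^s\Gamma$ is the Gram matrix of the multilinear forms $\prod_{\{j,l\}\in\sigma}\mathbf t_j^T\mathbf t_l$ for the inner product defined by $(\mathbf U^{1/2})^{\otimes2s}$. These forms are linearly independent because $p\ge s$. Indeed, assigning distinct coordinate vectors to the pairs of $\sigma$ makes its form equal to $1$ and all the others equal to $0$. Since $p$ is bounded, (A) shows that $\Gamma^{-1}$ is bounded, and the claim again follows.

In the norm $\max_\sigma|z_\sigma|/\omega_\sigma$, the claim and (A.4) show that $\Gamma^{-1}$ has operator norm $O(1)$ and $\Gamma-\Gamma'$ has operator norm $O(\delta)$. Hence

$$z-z'=\Gamma^{-1}\{(\Gamma z-\Gamma'z')+(\Gamma'-\Gamma)z'\}$$

has norm $O(\delta)$, which proves (A.2). □

The next lemma is a known second moment calculation for broken samples; see [1,9,13]. We include the short proof.

**Lemma A.2.** *Let $(\xi_i,\zeta_i)$, $i\le N$, be independent copies of a centered, jointly normal pair of vectors whose canonical correlations satisfy $s=\sum_j\rho_j^2\le1/4$. Let $P$ be their law after a uniform random permutation of the $\xi_i$. Let $Q$ be the law with the same marginals under which all $2N$ vectors are independent. Then $\chi^2(P\|Q)\le2s$.*

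**Proof.** By Mehler's formula, the likelihood ratio of one pair is a kernel with squared singular values $x_\alpha=\prod_j\rho_j^{2\alpha_j}$, indexed by multi-indices $\alpha$. The inner product under $Q$ of the likelihood ratios for two permutations $\sigma,\sigma'$ is a product over the cycles of $\sigma^{-1}\sigma'$. A cycle of length $a$ contributes $\sum_\alpha x_\alpha^a$.

By the cycle index formula, the average of this product is the complete symmetric function of degree $N$ in the $x_\alpha$. We have $x_0=1$ and $\sum_{\alpha\ne0}x_\alpha=\prod_j(1-\rho_j^2)^{-1}-1\le s/(1-s)$. Therefore

$$1+\chi^2(P\|Q)\le\prod_{\alpha\ne0}(1-x_\alpha)^{-1}\le\frac{1-s}{1-2s}\le1+2s.\qquad\square$$

We now pass from designs to actual permutations. The factor $\log q$ depends on events of small probability, so a total variation bound is not enough. We use Borell's reverse hypercontractive inequality [2]: for the Ornstein–Uhlenbeck operator $T_\varrho$ of a Gaussian measure and a function $g\ge0$,

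$$\|T_\varrho g\|_b\ge\|g\|_a\qquad\text{if }b<a<1\text{ and }\varrho^2\le\frac{1-a}{1-b}.\tag{A.5}$$

**Lemma A.3.** *There is a constant $c_*>0$ with the following property. Assume (C). Let $(\mathbf V_0,W_0)$ and $(\mathbf V_1,W_1)$ be designs on $s$ tissues, $2\le s\le d+1$, with off-diagonal entries at most $c_*/\sqrt p$ in absolute value and $\chi^2(f_1\|f_0)\le c_*\delta^2$. Suppose that $k\ge10\log q$, or that both designs use only the trivial partition.*

*Put $J=\lfloor q/s\rfloor$. Let $\mathbf V^{(0)}$ be block diagonal, with $J$ copies of $\mathbf V_0$ and the identity on any remaining tissues. Obtain $\mathbf V^{(j)}$ by replacing the $j$th copy with $\mathbf V_1$. Then, with $\mathbf U=\mathbf I$, every estimator of $j\in\{0,\dots,J\}$ has error probability greater than $0.1$ for some $j$ and some $\pi\in\Pi_k$.*

**Proof.** *Step 1: one copy with fixed partitions.* Assign a partition to each of the $n$ labels. Let $Q$ be the law of independent matrices $MN(0;\mathbf I,\mathbf V_h\circ\mathcal P_i)$. Define $P$ by drawing $n$ subjects from $MN(0;\mathbf I,\mathbf V_h)$ and mislabeling them as follows. For each nontrivial partition $\mathcal P$, take the group of labels assigned to it. For each block of $\mathcal P$, apply an independent uniform permutation of this group to all tissues in the block.

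Within a group, make the blocks independent one at a time. The squared canonical correlations between one block and the remaining blocks sum to $O(c_*^2)$. By Lemma A.2 and data processing, each step changes the law by $O(c_*)$ in total variation. The numbers of groups and blocks are bounded, so $\mathrm{TV}(P,Q)\le0.01$ when $c_*$ is small.

Define $\tilde P$ like $P$, but multiply the covariances between different blocks by $4$ within each group. The same argument gives $\mathrm{TV}(\tilde P,Q)\le0.01$. If $\tilde X\sim\tilde P$ and $Z\sim Q$ are independent, then $\frac12\tilde X+\frac{\sqrt3}2Z\sim P$, because $Q$ is invariant under the permutations used. Thus $dP/dQ=T_{1/2}(d\tilde P/dQ)$. Taking $a=1/2$ and $b=-1$ in (A.5) gives

$$1+\chi^2(Q\|P)\le\Big(E_Q\sqrt{d\tilde P/dQ}\Big)^{-2}\le\{1-\mathrm{TV}(\tilde P,Q)\}^{-2}\le1.03.$$

*Step 2: random partitions.* Draw the partitions independently from $W_h$. Averaging $Q$ gives the law $Q_h$ with density $f_h^{\otimes n}$. Let $P_h^*$ and $Q_h^*$ be the averages of $P$ and $Q$ conditional on there being at most $k$ nontrivial partitions. Then $P_h^*$ is a mixture of laws of the form (1) with $\pi\in\Pi_k$.

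The excluded event has probability zero or at most $\binom nk(\varepsilon/8)^k\le e^{-k}\le q^{-10}$. Using also the joint convexity of the divergences, we get

$$\mathrm{TV}(P_h^*,Q_h^*)\le0.01,\qquad1+\chi^2(Q_h^*\|P_h^*)\le1.03,\qquad\mathrm{TV}(Q_h,Q_h^*)\le q^{-10}.$$

Moreover, $1+\chi^2(Q_1\|Q_0)\le q^{c_*}\le\sqrt{2J}$ for small $c_*$, since $2J\ge\max(2,q/s)$.

*Step 3: all copies.* Mislabel the copies independently in this way. Suppose that an estimator always has error probability at most $0.1$, and let $\mathcal E_j$ be the event that it returns $j$. Fix $j\ge1$. Give the other copies the law $P_0^*$, and suppress them and the remaining tissues from the notation.

We have $P_1^*(\mathcal E_j)\ge0.9$, and so $Q_1(\mathcal E_j)\ge0.88$. The Cauchy–Schwarz inequality gives $Q_0(\mathcal E_j)\ge0.77/\sqrt{2J}$. Since $2J\le q$, it follows that $Q_0^*(\mathcal E_j)\ge0.76/\sqrt{2J}$. A second application of Cauchy–Schwarz gives $P_0^*(\mathcal E_j)\ge0.28/J$.

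Summing over $j\ge1$, the error probability under $\mathbf V^{(0)}$ is at least $0.28$. This is a contradiction. □

**Lemma A.4.** *On at most $d+1$ tissues, let $\mathbf Z$ be symmetric with zero diagonal and off-diagonal entries $z_e/\sqrt p$. Let $L(z)$ be the density of $MN(0;\mathbf I_p,\mathbf I+\mathbf Z)$ with respect to the standard normal law. There is a constant $c_0>0$ such that, for $\max_e|z_e|\le c_0/2$,*

$$L(z)=\sum_\alpha z^\alpha H_\alpha,\qquad\|H_\alpha\|_4\le2c_0^{-|\alpha|}.$$

*For designs with entries in this range, $\chi^2(f_1\|f_0)\le4\|f_1-f_0\|_4^2$.*

**Proof.** The formula for $L(z)$ is analytic in small complex $z$. For real $|a|\le4$, Gaussian integration gives

$$E|L(z)|^a=|\det(\mathbf I+\mathbf Z)|^{-ap/2}\det\big[\mathbf I-a\operatorname{Re}\{\mathbf I-(\mathbf I+\mathbf Z)^{-1}\}\big]^{-p/2}.$$

Since $\operatorname{tr}\mathbf Z=0$, this is $\exp\{O(p\|\mathbf Z\|_F^2)\}$. Hence $\|L(z)\|_4\le2$ and $\|1/L(z)\|_2\le2$ on a polydisc of constant radius $c_0$. Cauchy's formula and Minkowski's inequality give the bound on the Taylor coefficients $H_\alpha$.

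Finally, $f_0\ge L(z)/2$ for the $z$ corresponding to $\mathbf V_0$. Therefore $\chi^2(f_1\|f_0)\le2\|f_1-f_0\|_4^2\,\|1/L(z)\|_2\le4\|f_1-f_0\|_4^2$. □

**Proof of Theorem 2.** *Upper bound.* On the event of Lemma 4.1 the true parameter fits, so the selected candidate has $k'\le k$. Lemma A.1 gives

$$\max_{j,l}|v_{jl}-v'_{jl}|\lesssim(\delta+\sqrt{\varepsilon\delta})/\sqrt p=\psi.\tag{A.6}$$

We have $\mathbf B'-\mathbf B=\mathbf B(\mathbf V-\mathbf V')\mathbf B'$, and the rows of $\mathbf B$ and $\mathbf B'$ have bounded $l_1$ norm. Thus every entry of $\mathbf B'-\mathbf B$ is $O(\psi)$. This symmetric matrix has at most $2d+1$ nonzero entries in each row, so all three norms are $O(\psi)$.

*Lower bound.* We apply Lemma A.3 with two tissues. Below, $c_1$ is a sufficiently small constant, which also ensures (A).

First use only the trivial partition, with $z=0$ in design $0$ and $z=c_1\delta$ in design $1$. Lemma A.4 gives $\chi^2(f_1\|f_0)\lesssim c_1^2\delta^2$. Any two of the matrices $(\mathbf V^{(j)})^{-1}$ differ by at least $c_1\kappa_1$ in some entry. An estimator with error less than half of this would identify $j$. Hence $\psi^*\gtrsim\kappa_1$, which suffices if $\varepsilon<10\delta$.

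If $\varepsilon\ge10\delta$, then $k\ge10\log q$ by (C). Put $u=\varepsilon/8$ and $\nu=c_1\sqrt{\delta/\varepsilon}$. Design $0$ has $z=(1-u)\nu$ and uses only the trivial partition. Design $1$ has $z=\nu$ and separates the two tissues with probability $u$. Then

$$f_1-f_0=\sum_{r\ge2}\{(1-u)-(1-u)^r\}\nu^rH_r.$$

The expression in braces lies in $[0,ru]$, so $\chi^2(f_1\|f_0)\lesssim\varepsilon^2\nu^4=c_1^4\delta^2$. The precision matrices now differ by at least $u\nu/\sqrt p\asymp\sqrt{\varepsilon\delta/p}$ in some entry, and Lemma A.3 completes the proof. □

**Proof of Proposition 5.1.** (a) We have $|\phi_h|\asymp\theta^m$. By the Neumann series, the $(j,l)$ entry of $\mathbf V_h^{-1}$ is $(-\theta)^s+O(\theta^{s+1})$ when $1\le s=|j-l|<m$.

The cofactor formula for the tridiagonal matrix $\mathbf V_S$ gives $\theta^2(\mathbf V_S^{-1})_{1,m-1}=\phi_0$. Thus the conditional covariance matrix of tissues $0$ and $m$ given $S$ has off-diagonal entry $\phi_h-\phi_0$, and its diagonal entries are close to $1$. Its inverse is the corresponding submatrix of $\mathbf V_h^{-1}$. So the $(0,m)$ entry is zero for $h=0$ and has magnitude of order $\varepsilon\theta^m$ for $h=1$.

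(b) Put $\mu=\sqrt p\,\theta$, $\nu_h=\sqrt p\,\phi_h$ and $x^h_\emptyset=1$. In Lemma A.4, let $r$ be the exponent of the closing pair and $\alpha$ the multi-index of the path edges. The coefficient of $H_{r,\alpha}$ in $f_1-f_0$ is zero for $r=0$, because $D$ has the same law in both designs. For $r\ge1$ it is

$$\mu^{|\alpha|}\sum_{D:\,D\cap\operatorname{supp}\alpha=\emptyset}u_D(x_D^1\nu_1^r-x_D^0\nu_0^r),$$

where the terms with $|D|=1$ are zero.

For $r=1$, (4) shows that every summand equals $(-1)^{|D|}(1-|D|)u_\emptyset\eta\nu_0$. The sum of $(-1)^{|D|}(1-|D|)$ over all subsets of a set with at least two elements is zero. Hence the coefficient vanishes unless $|\operatorname{supp}\alpha|\ge m-1$, and it is always $O(\varepsilon|\nu_0|\mu^{|\alpha|})$.

For $r\ge2$, every summand is $O(\varepsilon(2|\nu_0|)^r)$. For $D\ne\emptyset$ this follows from $u_D\le\varepsilon$, and for $D=\emptyset$ from $(1+\eta)^r-1\le2^r\eta$.

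Summing the series and using $|\nu_0|\lesssim\mu^m$, we obtain

$$\|f_1-f_0\|_4\lesssim\varepsilon|\nu_0|\mu^{m-1}+\varepsilon\nu_0^2\lesssim\varepsilon p^{m/2}\theta^{2m-1}.$$

Lemma A.4 gives (b). □

The entrywise bound (A.6) is too weak for the upper bound in Theorem 3. The next lemma shows that a conditional covariance is determined to within $O(\bar\kappa)$, apart from a small relative error. Write $v_{jl|S}=v_{jl}-\mathbf V_{jS}\mathbf V_S^{-1}\mathbf V_{Sl}$, where $\mathbf V_S$ is the principal submatrix on $S$.

**Lemma A.5.** *Under the assumptions of Lemma A.1, if $|S|\le d-1$ and $j,l\notin S$ are distinct, then*

$$|v'_{jl|S}-v_{jl|S}|\lesssim\varepsilon|v_{jl|S}|+\bar\kappa.$$

**Proof.** We work in the complete graph on $S\cup\{j,l\}$. All paths and cycles are simple.

Call an edge $e$ *visible* if $|\mu_e|\ge K\delta$. By (A.1) and (D), we can choose the constant $K$ so that $|\mu_e'/\mu_e-1|\le1/2$ on visible edges. For these edges $\lambda_e=\log(\mu'_e/\mu_e)$ is bounded, and

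$$|\lambda_e|\lesssim\delta/|\mu_e|+\min\{\varepsilon,\ \delta/\mu_e^2\}.\tag{A.7}$$

A set $F$ of edges is visible if all its edges are. In that case put $\lambda_F=\sum_{e\in F}\lambda_e$, so that $v'^F=v^F\exp(\lambda_F)$. If $F$ is not visible, then $v^F$ and $v'^F$ are both $O(\kappa_1)$.

Order the edges by $|\mu_e|$, breaking ties once and for all, and call the first edge of $F$ its *weakest* edge. Put $\bar\mu_e=\min(1,|\mu_e|)$.

*Step 1: elementary bounds.* Let $F$ be visible and $e\in F$. We always have $|v^F|\lesssim|\mu_e|/\sqrt p$. If $e$ is not the weakest edge, we also have $|v^F|\lesssim\mu_e^2/p$. Hence (A.7) gives

$$|v^F\lambda_e|\lesssim\kappa_1\qquad\text{if }e\text{ is not the weakest edge of }F,\text{ or if }|\mu_e|\ge1.\tag{A.8}$$

Since $|v_e|\lesssim\bar\mu_e$ for every edge, we also have

$$|v^F|\lesssim\bar\mu^F/\sqrt p\qquad\text{if some }e\in F\text{ has }|\mu_e|<1.\tag{A.9}$$

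*Step 2: exchanging two edges.* Let $H$ be a visible graph with at most $2d$ edges and vertex set $T$. Suppose that $e,g\in H$, that $|\mu_e|\le|\mu_g|$, and that both $H-e$ and $H-g$ are connected on $T$. Then

$$|\lambda_e-\lambda_g|\lesssim\delta/\bar\mu^{H-g}.\tag{A.10}$$

To see this, apply (A.2) to $H-g$ and divide by $|\mu^{H-g}|$, which gives

$$|w_T-w_T'\exp(\lambda_H-\lambda_g)|\lesssim\delta/\bar\mu^{H-g}.$$

The corresponding inequality holds for $H-e$, and $\bar\mu^{H-e}\ge\bar\mu^{H-g}$. Subtracting eliminates $w_T$. Since $w_T'\ge1/2$ and the $\lambda$'s are bounded, (A.10) follows.

*Step 3: principal minors.* We show that

$$|\det\mathbf V'_T-\det\mathbf V_T|\lesssim\kappa_1\qquad\text{for }T\subseteq S.\tag{A.11}$$

Each term of the determinant is a product of diagonal entries, squares $v_e^2$, and weights $v^F$ of cycles of length at least three. It suffices to show that each factor changes by $O(\kappa_1)$. Lemma A.1 covers the diagonal entries, and (A.1) gives $|v_e'^2-v_e^2|\lesssim\delta(1+|\mu_e|)/p\lesssim\kappa_1$. Cycles that are not visible have weight $O(\kappa_1)$ under both parameters.

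For a visible cycle $F$, (A.8) leaves only the weakest edge $e$, in the case $|\mu_e|<1$. Take any other edge $g\in F$. By (A.8)–(A.10),

$$|v^F\lambda_e|\le|v^F\lambda_g|+|v^F||\lambda_e-\lambda_g|\lesssim\kappa_1.$$

Thus $|v^F\lambda_F|\lesssim\kappa_1$, which proves (A.11).

*Step 4: all paths change by nearly the same factor.* Let $P$ and $Q$ be visible paths from $j$ to $l$. Each has at most $d$ edges. With $y=\min(|v^P|,|v^Q|)$, we claim that

$$y|\lambda_P-\lambda_Q|\lesssim\bar\kappa.\tag{A.12}$$

Let $e$ and $f$ be the weakest edges of $P$ and $Q$, and assume by symmetry that $e$ does not come after $f$. By (A.8), it suffices to bound $y|\lambda_e-\lambda_f|$, and we may assume that $e\ne f$ and $|\mu_e|<1$. Then $e\notin Q$.

If $f\notin P$, put $g=f$. Otherwise let $g$ be any edge of $Q\setminus P$, which exists because the paths are distinct. In the second case, $f$ is not weakest in $P$ and $g$ is not weakest in $Q$, so $y|\lambda_f|$ and $y|\lambda_g|$ are $O(\kappa_1)$. In either case it remains to bound $y|\lambda_e-\lambda_g|$.

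Each of $e$ and $g$ lies on exactly one of the two paths, so deleting either leaves $H=P\cup Q$ connected. Put $z=\bar\mu^{Q-f}$. Since $H-g\subseteq P\cup(Q-f)$, we have $\bar\mu^{H-g}\ge\bar\mu^Pz$. Now (A.9) and (A.10) give the first bound below, and (A.7) gives the second:

$$y|\lambda_e-\lambda_g|\lesssim\min\{\kappa_1/z,\ \kappa_1+\varepsilon y\}.$$

Let $m-1$ be the number of edges of $Q-f$ with $|\mu|<1$, so that $1\le m\le d$. If $m=1$, then $z=1$ and (A.12) follows. If $m\ge2$, then $|\mu_f|\le z^{1/(m-1)}$ because $f$ is weakest in $Q$. Hence $y\le|v^Q|\lesssim p^{-m/2}z^{m/(m-1)}$. A minimum is at most a weighted geometric mean, so

$$\min\{\kappa_1/z,\ \varepsilon p^{-m/2}z^{m/(m-1)}\}\le\kappa_1^{\frac m{2m-1}}(\varepsilon p^{-m/2})^{\frac{m-1}{2m-1}}=\kappa_m.$$

This proves (A.12).

*Step 5: summing over paths.* The product $v_{jl|S}\det\mathbf V_S$ is the minor of $\mathbf V$ with rows $(j,S)$ and columns $(l,S)$. Expanding it gives a path formula of the kind used in [14]:

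$$v_{jl|S}=\sum_P(-1)^{|P|-1}v^P\,\frac{\det\mathbf V_{S\setminus P}}{\det\mathbf V_S}.$$

The sum is over paths from $j$ to $l$, $|P|$ is the number of edges, and $S\setminus P$ is the set of vertices of $S$ not visited. By (A.11), the ratios of determinants change by $O(\kappa_1)$.

If no path is visible, both conditional covariances are $O(\kappa_1)$ and we are done. Otherwise let $P_*$ maximize $|v^P|$ among the visible paths, and put $\varrho=\exp(\lambda_{P_*})$. By (A.12), $|v'^P-\varrho v^P|\lesssim\bar\kappa$ for every visible path. The same bound is immediate for the other paths. Hence

$$|v'_{jl|S}-\varrho v_{jl|S}|\lesssim\bar\kappa.$$

Finally, (A.7) gives $|\varrho-1|\lesssim\varepsilon+\min(1,\kappa_1/|v^{P_*}|)$, and the path formula gives $|v_{jl|S}|\lesssim|v^{P_*}|+\kappa_1$. Therefore $|\varrho-1||v_{jl|S}|\lesssim\varepsilon|v_{jl|S}|+\kappa_1$, which completes the proof. □

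**Proof of Theorem 3.** *Lower bound.* The first pair of designs in the proof of Theorem 2 gives distinct graphs whose edges have strength at least $c_1\kappa_1$. Hence $\kappa^*\gtrsim\kappa_1$.

Let $2\le m\le d$. If $\varepsilon<10\delta p^{(m-1)/2}$, then $\kappa_m\lesssim\kappa_1$ and there is nothing more to prove. Otherwise $k\ge10\log q$, and we use the designs of Section 5 with

$$\theta=c_1\big\{\delta/(\varepsilon p^{m/2})\big\}^{1/(2m-1)}.$$

Then $\sqrt p\,\theta\le c_1$, and Proposition 5.1(b) gives $\chi^2(f_1\|f_0)\lesssim c_1^{4m-2}\delta^2$. For small $c_1$, condition (A) holds and Lemma A.3 applies.

By Proposition 5.1(a), the graphs of the matrices $(\mathbf V^{(j)})^{-1}$ are distinct and have degree at most $m$. All their edges have strength $\gtrsim\varepsilon\theta^m=c_1^m\kappa_m$. Recovering the graph would identify $j$, so $\kappa^*\gtrsim\kappa_m$.

*Upper bound.* On the event of Lemma 4.1, the true parameter and the selected candidate both belong to $\Theta(\kappa)\times\Pi_k$ and both fit. Suppose that some tissue $j$ has different neighborhoods $N$ and $N'$ in their graphs. Put $S=N\cap N'$, and let $T$ be the symmetric difference of $N$ and $N'$. Then $|S|\le d-1$ and $1\le|T|\le2d$.

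For $l\in T$, put $\gamma_l=-b_{jl}/b_{jj}$ and $g_l=v_{jl|S}$. The regression of tissue $j$ on its neighbors has a residual that is uncorrelated with all other tissues. Hence

$$g=\mathbf V_{T|S}\,\gamma,\qquad g'=\mathbf V'_{T|S}\,\gamma',$$

where $\mathbf V_{T|S}$ is the conditional covariance matrix of $T$ given $S$. Its eigenvalues lie in $[1/\beta,\beta]$, and (A.6) gives $\|\mathbf V_{T|S}-\mathbf V'_{T|S}\|\lesssim\varepsilon+\delta$. By Lemma A.5,

$$\|\gamma-\gamma'\|\lesssim\|g-g'\|+(\varepsilon+\delta)\|\gamma'\|\lesssim\bar\kappa+(\varepsilon+\delta)(\|\gamma\|+\|\gamma'\|).$$

The vectors $\gamma$ and $\gamma'$ have disjoint supports, so $\|\gamma\|+\|\gamma'\|\le\sqrt2\,\|\gamma-\gamma'\|$. Under (D), $\varepsilon+\delta$ is small enough for the last term to be absorbed. Thus $\|\gamma\|+\|\gamma'\|\lesssim\bar\kappa$.

By (A) and (B), however, one of the two vectors has a coordinate of magnitude at least $\kappa/\beta$. This is impossible if $\kappa\ge C_1\bar\kappa$ with $C_1$ large. Hence the two graphs coincide. □

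**Proof of Theorem 1.** Conditions (C) and (D) hold for all large $n$, and $q^{-4}<0.1$. For fixed $p$, $q$ and $\varepsilon_0$, the rate $\psi$ is of order $n^{-1/4}$. By (3), $\kappa_m$ is of order $n^{-m/(4m-2)}$, which is largest for $m=d$. The result follows from Theorems 2 and 3. □
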